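# Hadamard conjugation for reversible nucleotide models outside Kimura's 3ST family: ten taxa but not eleven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadamard conjugation is a linear change of coordinates, the same for every tree, which turns pattern probabilities into exponentials of linear functions of the edge lengths and loses no information. It is known for group-based models. We determine how far it extends to other irreducible, stationary, reversible models, allowing arbitrary linear maps that depend on the rate matrix. For nucleotides the answer is exact. Felsenstein's 1981 model, with known generic base frequencies, has a conjugation on ten taxa, while a conjugation on eleven taxa forces Kimura's 3ST model. For $c$ colors, the generic equal input model has a conjugation on $2c-1$ taxa, while a conjugation on $2c^3$ taxa forces an abelian group-based model. We also characterise the models that have, for every number of taxa, a one-sided conjugation, which may discard information but still recovers the edge lengths.

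## 1 Introduction

Most calculations with a model of sequence evolution have to be repeated for each candidate tree. Hadamard conjugation, due to Hendy and Penny [7], is an exception. One formula, $Hs=\exp(Hq)$, relates the pattern probabilities to the edge lengths on all trees at once. Steel, Hendy and Penny [9, Theorems 6–9] give a self-contained account for Kimura's 3ST model, including the inverse formula and its extension to variable rates. Fourier analysis gives such a formula for every model based on an abelian group [5, 11].

These models all have equal base frequencies. Bryant [2] identified the restriction to group-based models as probably the main barrier to using the method, and left its removal as an open problem. Sumner, Jarvis and Holland [10] argued that linear inversion depends on one-dimensional representations, and so on abelian groups. Linear coordinates adapted to unequal base frequencies have since been studied in [3] and [4]. We know of no earlier conjugation for such models beyond very small trees, and of no impossibility proof covering arbitrary linear maps.

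We show that the answer depends on the number of taxa. In section 1.2 we prove that each row of a conjugation must respect the multilinear identities of the model. In section 2 we deduce that, for $c$ colors, a conjugation on $2c^3$ taxa forces a group-based model. We also construct conjugations on $2c-1$ taxa with unequal frequencies, and treat a one-sided version of the problem. In section 3 we find the exact limit for four colors: (1) Felsenstein's model [6], with generic base frequencies, has a conjugation on ten taxa, and (2) no reversible model outside the 3ST family has one on eleven.

### 1.1 General formulation

**The model.** Let $C$ be a set of $c\ge2$ colors, and put $r=c-1$. Throughout, $R$ is an irreducible rate matrix on $C$, reversible with respect to its equilibrium distribution $\pi$. A phylogenetic tree $T$ on $S=\{1,\dots,n\}$ has edge lengths $\lambda_e\ge0$, transition matrices $\exp(R\lambda_e)$ and root distribution $\pi$. Write $f=[f_\chi]$ for its vector of pattern probabilities.

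The *edge length spectrum* $q$ is indexed by the $2^{n-1}-1$ splits of $S$. Its entry $q_\sigma$ is $\lambda_e$ if an edge $e$ induces $\sigma$, and is $0$ otherwise. We call $R$ *group-based* if $C$ has an abelian group structure for which $R_{\alpha\beta}$ depends only on $\alpha^{-1}\beta$.

**Definition.** A *conjugation on $n$ taxa* consists of real matrices $A,A',B$, of any finite sizes and depending only on $R$ and $n$, such that

$$Af=\exp(Bq)\qquad\text{and}\qquad f=A'\exp(Bq)\tag{1}$$

for all trees on $S$ and all edge lengths. The exponential acts componentwise.

Group-based models have conjugations for every $n$ [5, 11].

**Inversion.** The vectors $\partial f/\partial q_\sigma$ at $q=0$ are linearly independent. Indeed, each has nonconstant patterns in its support, and these patterns all induce the split $\sigma$. By (1), $B$ therefore has a left inverse $B^+$, and

$$q=B^+\ln(Af).$$

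If rates vary across sites with moment generating function $\mu$, averaging gives $A\bar f=\mu(Bq)$. Thus every conjugation has the consequences stated in [9, Theorems 7 and 9].

A conjugation on $n$ taxa also gives one on fewer taxa, by placing the surplus leaves at distance zero from another leaf.

### 1.2 Two descriptions of a row of a conjugation

Regard a row of $B$ as a function $w$ on the subsets of $S$, with $w(X)=w(S-X)$ and $w(\emptyset)=w(S)=0$.

#### 1.2.1 A row as a weighting of expressions

Let $V=\mathbb R^C$, with pointwise multiplication and mean $\langle x\rangle=\sum_\alpha\pi_\alpha x(\alpha)$. Attach to each leaf a variable ranging over $V$. An *expression* is formed from some of these variables, each used once, and the constant $1$, by multiplying and by applying polynomials $p(R)$. Projections onto eigenspaces, including $x\mapsto\langle x\rangle1$, are such polynomials.

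The *weight* $[E]$ of an expression is a product with one factor $p(w(X))$ for each application of an operator $p(R)$, where $X$ is the set of variables on which it acts. We extend weights linearly to formal combinations of expressions.

**Lemma 1.** *Let $E$ be a linear combination of expressions in the same variables.*

*(i) If $E$ vanishes identically on $V$, then $[E]=0$ for every row. This uses only the first equation in (1).*

*(ii) If $E$ uses all $n$ variables and $\langle E\rangle$ does not vanish identically, then $[E]\neq0$ for some row.*

**Proof.** Identify $f$ with the multilinear form $\sum_\chi f_\chi\prod_i x_i(\chi(i))$. Suppose first that $E$ is one expression in all the variables, and that each operator in it has the form $\exp(tR)$ with its own $t\ge0$. Then $\langle E\rangle$ is the pattern distribution on the parse tree of $E$, with the $t$'s as edge lengths. So the entry of $A\langle E\rangle$ in row $w$ is $\prod\exp(t\,w(X))$.

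Differentiating in the $t$'s at zero shows that, for every $E$ in all the variables, $A\langle E\rangle$ is the vector of weights of $E$, and $\langle E\rangle=A'A\langle E\rangle$. This gives (ii). For (i), first multiply $E$ by the unused variables. ∎

#### 1.2.2 A row as a system of null sets

We identify a leaf with its variable, and a set of leaves with the product of its variables. Thus $XY$ denotes a disjoint union, and $\emptyset$ is the constant $1$.

Applying Lemma 1(i) to the minimal polynomial of $R$ shows that each $w(X)$ is an eigenvalue of $R$. Call $X$ *null* if $w(X)=0$. Then $\langle X\rangle$ has weight $1$ if $X$ is null, and weight $0$ otherwise.

**Lemma 2.**

*(i) If $X$ is null, then $w(XY)=w(Y)$. Hence null sets are closed under disjoint unions and nested differences.*

*(ii) Let $v$ be a leaf or $\emptyset$. If $X,X'$ are disjoint and $Xv,X'v$ are null, then $w(XY)=w(X'Y)$ for all $Y$ disjoint from $XX'$.*

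*(iii) For pairwise disjoint sets $X_a,Y_b$, consider the $0,1$ matrix recording which sets $X_aY_b$ are null. Two rows with a $1$ in the same column are equal. If the matrix is nonsingular, it is therefore a permutation matrix.*

**Proof.** For (i), take weights in $R(\langle X\rangle Y)=\langle X\rangle RY$. In (ii), both sides equal $w(Y-v)$ if $v\in Y$, and both equal $w(XX'Yv)$ otherwise. For (iii), if $X_aY_b$, $X_{a'}Y_b$ and $X_{a'}Y_{b'}$ are null, then (i) shows that $X_aY_{b'}$ is null. ∎

Two leaves are *partners* if they form a null pair. They are *twins* if interchanging them preserves $w$. By (ii), leaves with a common partner are twins.

A *frame* consists of pairwise disjoint sets $X_1,\dots,X_r$ and leaves $v_1,\dots,v_r$ with the following property: putting $X_0=v_0=\emptyset$, the set $X_av_b$ is null exactly when $a=b$.

**Lemma 3.** *If $Y$ is disjoint from a frame, then $Yv_b$ is null for exactly one $b\in\{0,\dots,r\}$, called the class $\operatorname{cl}(Y)$. Two such sets $Y\subseteq Y'$ have the same class if and only if $Y'-Y$ is null.*

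**Proof.** Let $Z$ consist of the leaves outside $Y$ and the frame, so $YZ$ is null. Form the matrix of means of products, with rows $X_0,\dots,X_r,Y$ and columns $v_0,\dots,v_r,Z$. Its determinant vanishes identically, since $\dim V=c$. If $Y$ had no class, this determinant would have weight $1$, contrary to Lemma 1. Uniqueness follows from Lemma 2(iii), and the last assertion from Lemma 2(i). ∎

## 2 Models that admit a conjugation

### 2.1 The general reversible model

Let $U$ be a subspace of $V$, with basis $e_1,\dots,e_m$ orthonormal for $\langle xy\rangle$. For $m$ vectors $u_a$ and $m$ vectors $v_b$ in $U$, let $D=\det[\langle u_av_b\rangle]$, with cofactors $D_{ab}$. Then

$$\sum_{a,b}D_{ab}\,u_a\otimes v_b=D\sum_i e_i\otimes e_i.\tag{2}$$

When $D\ne0$ this holds because the vectors $\sum_bD_{ab}v_b/D$ are dual to the $u_a$, and the general case follows by continuity. The use of alternating polynomials to express traces, and to recognise an algebra from its identities, comes from Razmyslov's work [8].

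**Theorem 1.** *If $R$ has a conjugation on $4m$ taxa and $U$ is an eigenspace of dimension $m$, then $h=\sum_ie_i^2$ is the constant $m$. Consequently, if no eigenvalue has multiplicity greater than $m$, a conjugation on $4m$ taxa forces $\pi$ to be uniform.*

**Proof.** Take $4m$ variables, each first projected onto $U$, and form two determinants $D,D'$ on disjoint sets of them. By (2),

$$\sum D_{ab}D'_{a'b'}\langle u_av_bu'_{a'}v'_{b'}\rangle=\langle h^2\rangle DD'.$$

Choose a row with $[DD']\ne0$. All the projections then have weight $1$. By Lemma 2(iii), we may number the leaves so that both matrices of weights are the identity. Taking weights gives $m^2=\langle h^2\rangle$. Since $\langle h\rangle=m$, the function $h$ is constant.

The sum of $h(\alpha)$ over all eigenspaces is $1/\pi_\alpha$, which gives the last assertion. ∎

**Theorem 2.** *$R$ has a conjugation on $2c^3$ taxa if and only if it is group-based.*

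**Proof.** Only necessity is new. By Theorem 1, $\pi$ is uniform. Pass to $2r(c^2+2)\le2c^3$ taxa. On disjoint sets of variables, form $c^2+2$ determinants $\det[\langle u_av_b\rangle]_{0\le a,b\le r}$, with $u_0=v_0=1$. Choose a row giving their product nonzero weight. After renumbering, each determinant supplies a frame with $X_a=u_a$.

*Constructing the group.* Define classes using the first frame. In any other frame, no two of the $u_a$ are twins, so their classes are distinct. Number them so that $\operatorname{cl}(u_a)=a$.

Let $X,Y$ be disjoint sets outside the first two frames, with classes $a,b$. By Lemma 2(ii), we may exchange $X$ for $u_a$ of the second frame, and $Y$ for $u_b$ of the first. So $\operatorname{cl}(XY)$ depends only on $a$ and $b$. Call it $a+b$.

At least three further frames are available to represent classes disjointly, so this operation is commutative and associative. Its identity is $0$, and $\operatorname{cl}(v_a)$ is inverse to $a$. We obtain an abelian group $G$ of order $c$. By Lemma 2(ii), $w(X)=w_a$ depends only on $a=\operatorname{cl}(X)$. Also $w_{-a}=w_a$, because $w(v_a)=w(S-v_a)=w(u_a)$.

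Let $C'$ be the character group of $G$. Let $R'$ be the matrix on $C'$ with eigenvectors $\hat a:\gamma\mapsto\gamma(a)$ and eigenvalues $w_a$. It is real and symmetric, and $R'_{\gamma\gamma'}$ depends only on $\gamma^{-1}\gamma'$. We show that $R$ is a relabelling of $R'$.

*Comparing $R$ and $R'$.* Let $\Gamma$ be a multigraph on $\{1,\dots,c\}$, with loops allowed and with $k\le c^2$ edges. Label each edge $e=(i,j)$ by $M_e\in\{I,R\}$, and put

$$\tau(\Gamma,R)=\sum_{\alpha\in C^c}\prod_eM_e(\alpha_i,\alpha_j).$$

Give each edge its own frame, other than the first two. Place $u_a$ at one end of the edge and $M_ev_b$ at the other. At each vertex take the mean of the product of the functions placed there, and multiply these means. Now multiply by the cofactors $D_{ab}$, one for each edge, and sum over all indices. By (2), the result is $c^{k-c}\tau(\Gamma,R)$ times the product of the determinants.

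Taking weights shows that $c^{k-c}\tau(\Gamma,R)$ is the sum of $\prod_{M_e=R}w_{a_e}$ over all assignments of $a_e,-a_e\in G$ to the ends of the edges that sum to zero at each vertex. Formula (2) on $C'$, with the dual bases $\hat a$ and $\widehat{-a}$, gives the same sum for $R'$. Hence

$$\tau(\Gamma,R)=\tau(\Gamma,R').\tag{3}$$

*Finding the relabelling.* To each $\alpha\in C^c$ associate the point with coordinates $R(\alpha_i,\alpha_j)$ and $I(\alpha_i,\alpha_j)$. Do the same for $R'$. By (3), every polynomial of degree at most $c^2$ has the same sum over the two multisets of points. Apply this to $\prod_z(R(\alpha_1,\alpha_2)-z)^2$, where $z$ ranges over the at most $c$ distinct entries of $R'$. It follows that each coordinate takes at most $c$ values in all.

Suppose the multisets differ, and consider the at most $2c^c$ points where their multiplicities differ. Choose a coordinate taking $d\ge2$ values on these points. A polynomial of degree $d-1$ in that coordinate vanishes on all of them except those with the rarest value. Repeat until one point remains.

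Since $d-1\le(c-1)\log_cd$ for $d\le c$, the product of the polynomials used has degree at most $(c-1)\log_c(2c^c)<c^2$. Its two sums differ, a contradiction. So the multisets are equal, and the point belonging to an enumeration of $C'$ yields the required relabelling. ∎

### 2.2 Equal input models

The equal input model has $Rx=\langle x\rangle1-x$. For $c=4$ it is Felsenstein's model. It has the following random cluster description [4, Proposition 5]. Cut each edge independently with probability $1-e^{-\lambda_e}$, and color the components independently according to $\pi$. If $P(\rho)$ is the probability of the resulting partition $\rho$ of $S$, then

$$f=\sum_\rho P(\rho)\,t_\rho,\qquad t_\rho(x)=\prod_{X\in\rho}\Big\langle\prod_{i\in X}x_i\Big\rangle.$$

A *null system* is a family $Z$ of subsets of $S$ that contains $\emptyset$ and is closed under complements and disjoint unions. Put $\varphi_Z(\rho)=1$ if every block of $\rho$ lies in $Z$, and $\varphi_Z(\rho)=0$ otherwise.

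Each side of a cut edge is a union of blocks. Each block is the complement of a disjoint union of such sides. So all blocks lie in $Z$ exactly when all cut edges have their sides in $Z$, and

$$\sum_\rho P(\rho)\varphi_Z(\rho)=\exp\Big(-\sum_{\sigma\notin Z}q_\sigma\Big).\tag{4}$$

Call a partition *proper* if it has no singleton block. Let $V_0=\{x\in V:\langle x\rangle=0\}$. Let $\mathcal F_n(\pi)$ be the span of the functions $\rho\mapsto t_\rho(x)$, for $x\in V_0^n$, on the proper partitions of $n$ leaves.

**Lemma 4.** *Suppose that, for each $n'\le n$, the space $\mathcal F_{n'}(\pi)$ is spanned by functions $\varphi_Z$ with $Z$ containing no singleton. Then the equal input model has a conjugation on $n$ taxa.*

**Proof.** By multilinearity, the span of all the functions $\rho\mapsto t_\rho(x)$ is generated by those with $x_i\in V_0$ on some subset $S'$ and $x_i=1$ elsewhere. Such a function depends only on the restriction of $\rho$ to $S'$, and vanishes unless that restriction is proper. A null system $Z$ on $S'$ extends to the null system $\{X:X\cap S'\in Z\}$.

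So the whole span is generated by functions $\varphi_Z$ belonging to it. Expressing these in terms of the coordinates of $t_\rho$, and conversely, turns (4) into (1). ∎

A statement holds for *generic* $\pi$ if it holds off the zero set of a polynomial that is not identically zero on the simplex. To bound generic ranks we use a limit.

Number the colors $0,\dots,r$, and put $\pi_a=\varepsilon p_a$ for $a\ge1$, with the $p_a$ positive and distinct. For a *coloring* $\kappa=(S_1,\dots,S_r)$ of $S$, whose parts may be empty, take $x_i=1_a-\pi_a$ for $i\in S_a$. A block of size at least two has mean $\varepsilon p_a+O(\varepsilon^2)$ if it lies in $S_a$, and mean $O(\varepsilon^2)$ if it meets two parts. So for proper $\rho$,

$$\lim_{\varepsilon\to0}\varepsilon^{-|\rho|}t_\rho(x)=\begin{cases}\prod_ap_a^{k_a}&\text{if $\rho$ refines $\kappa$, with $k_a$ blocks in $S_a$,}\\0&\text{if $\rho$ does not refine $\kappa$.}\end{cases}\tag{5}$$

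The generic dimension of $\mathcal F_n(\pi)$ is at least the rank of this limit matrix.

**Theorem 3.** *For generic $\pi$, the equal input model has a conjugation on $2c-1$ taxa.*

**Proof.** A proper partition of at most $2c-1$ leaves has at most $r$ blocks, so it can serve as a coloring. This gives a triangular submatrix of (5) with nonzero diagonal. Hence $\mathcal F_n(\pi)$ contains every function on proper partitions.

For each proper $\rho_0$, let $Z$ consist of the unions of its blocks. Then $\varphi_Z(\rho)$ indicates whether $\rho_0$ refines $\rho$. These functions form a basis, so Lemma 4 applies. ∎

**Example.** Take four taxa and four colors. The probability that $X$ lies within one block is a linear function of $f$. Let $\ell_X$ be minus its logarithm. Then, on all three resolved trees,

$$q_{12|34}=\tfrac12(\ell_{13}+\ell_{14}+\ell_{23}+\ell_{24})-\ell_{1234}.$$

### 2.3 An extension: one-sided conjugations

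To reconstruct a tree it is enough to have $Af=\exp(Bq)$ with $B$ injective. Call this a *one-sided conjugation*.

**Theorem 4.** *$R$ has a one-sided conjugation for every number of taxa if and only if its colors can be lumped to give a Markov process based on a cyclic group of order at least two.*

**Proof.** For sufficiency, apply the conjugation of the lumped model.

For necessity, note that a row depends only on its non-null leaves, by Lemma 2(i). If every row had at most $N$ such leaves, $B$ would have rank $O(n^N)$. So rows with arbitrarily many non-null leaves occur.

Since $w$ takes finitely many values, Ramsey's theorem and a diagonal argument give a sequence $w_1\ne0,w_2,\dots$ with the following property. For every $N$, some row has $N$ leaves on whose nonempty subsets $w(X)=w_{|X|}$.

Let $\mathcal A$ be the algebra of polynomial maps $V\to V$ generated by $1$ and a single variable $x$, under multiplication and $R$. Assign weights as before, using $w_j$ when an operator acts on a term of degree $j$ (with $w_0=0$). By polarization and Lemma 1(i), this defines an algebra homomorphism $\mathcal A\to\mathbb R$ with $[x]=1$.

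Since $\pi>0$, a Vandermonde argument shows that, for $y\in\mathbb C^C$,

$$\langle y\rangle=\langle y^2\rangle=\dots=\langle y^c\rangle=0\quad\Longrightarrow\quad y=0.\tag{6}$$

Hence the coordinates of $x$ are integral over $\mathbb R[\langle x\rangle,\dots,\langle x^c\rangle]$. So the algebra of all polynomial maps $V\to V$ is integral over $\mathcal A$. A homomorphism to $\mathbb C$ extends to any integral extension [1, Chapter 5]. Thus there are $\xi\in\mathbb C^C$ and $\alpha\in C$ such that $E(\xi)(\alpha)=[E]$ for all $E\in\mathcal A$.

For $E=(R-w_j)x^j$, every $\langle E^k\rangle$ with $k\ge1$ has weight zero. By (6), $R\xi^j=w_j\xi^j$ for all $j$. As $\xi(\alpha)=1$, there is a least $m\ge1$ with $\langle\xi^m\rangle\neq0$. Then $w_m=0$, so $m\ge2$ and $\xi^m=1$.

The lower powers of $\xi$ have mean zero, so $\xi$ maps $C$ onto the $m$th roots of unity. The functions of $\xi$ form an $R$-invariant space in which the characters are eigenvectors. This is the required lumping. ∎

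## 3 Application to four colors

From now on $c=4$. Theorem 3 gives a conjugation on seven taxa. From eight taxa onwards the forms $t_\rho$ are linearly dependent, so we need null systems that respect exactly these dependencies.

### 3.1 A conjugation for Felsenstein's model on ten taxa

**Theorem 5.** *For generic $\pi$, Felsenstein's model has a conjugation on ten taxa.*

**Proof.** Fix $n\le10$. For a formal real combination $\omega$ of proper partitions, let $t(\omega)$ be the corresponding combination of the $t_\rho$, restricted to $V_0^n$. Let $K(\pi)$ be the kernel of $t$, and put $K=\bigcap_\pi K(\pi)$.

We show that $K(\pi)=K$ for generic $\pi$, and that $K$ is the common kernel of some functions $\varphi_Z$ with $Z$ containing no singleton. As $\mathcal F_n(\pi)$ is the annihilator of $K(\pi)$, Lemma 4 then applies.

For a coloring $\kappa=(S_1,S_2,S_3)$, let $\omega(\kappa;k)$ be the sum of the coefficients of the partitions that refine $\kappa$ with $k_a$ blocks in $S_a$. We use the following *splitting rule*. If a color is unused and $k_a\ge2$, then $\omega(\kappa;k)$ is a sum of such quantities with one more color used. To see this, give the unused color to the block containing the least leaf of $S_a$.

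Let $L$ be the space on which all the sums $\omega(\kappa;k)$ vanish. The coefficient of a partition with at most three blocks is itself such a sum. So $L=L_4\oplus L_5$, graded by the number of blocks.

**Step 1: partitions with four or five blocks.** An orthonormal basis $e_1,e_2,e_3$ identifies $V_0$ with $\mathbb R^3$. Tensor components are then indexed by colorings. Let $m_j$ be the symmetric tensor $\langle x_1\cdots x_j\rangle$. Then $m_2=\delta$ is the identity, and

$$m_4=m_3*m_3+\delta\otimes\delta,$$

where $*$ contracts one index. Below, $x^j$ denotes a tensor power of $x\in\mathbb R^3$.

A proper partition with at least four blocks has block sizes $2222$, $3222$, $4222$, $3322$ or $22222$. Suppose that $\omega=\omega_4+\omega_5$ involves only these, and substitute for $m_4$. This gives

$$t(\omega)=Q(m_3)+J.$$

Here $Q$ is an $O(3)$-equivariant homogeneous polynomial map of degree $n-8$, and $J$ is a constant tensor, zero unless $n=10$. Neither depends on $\pi$ or on the basis. Direct substitution shows that the $\kappa$ component of $Q(\sum_as_ae_a^3)$ is

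$$\sum_{k_1+k_2+k_3=4}\omega(\kappa;k)\prod_as_a^{|S_a|-2k_a}.\tag{7}$$

Suppose that $n=10$ and that (7) has no mixed terms $s_as_b$. The polar form of $Q$ then satisfies $Q(x^3,y^3)=0$ whenever $x\cdot y=0$. Hence $Q(x^3,y^3)=(x\cdot y)\,Q'(x^2\otimes y^2)$ for some linear map $Q'$, and so $Q(m_3)=Q'(m_3*m_3)$. Therefore

$$t(\omega)=F(m_4)+J',\tag{8}$$

with $J'$ constant and $F$ linear. Moreover $F(x^4)=Q(x^3)$ for unit vectors $x$, so $F$ is equivariant.

**Step 2: $K(\pi)=K$ for generic $\pi$.** For $\omega\in L_5$, the components of $t(\omega)$ are sums $\omega(\kappa;k)$ or zero. So $L_5\subseteq K$.

For $\omega\in L_4$, (7) vanishes. If $n\le9$ this gives $Q=0$, because cubes span the symmetric cubic tensors, and so $\omega\in K$. If $n=10$, then (8) holds with $F=0$. The tensor $t(\omega)$ is then independent of $\pi$ and of the basis, so it is $O(3)$-invariant. Invariant tensors are spanned by pairings [12], so $\omega-\omega_5\in K$ for some combination $\omega_5$ of five-block partitions. In all cases, $\dim K\ge\dim L$.

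Now let $\omega$ lie in the kernel of the limit matrix (5), so that

$$\sum_k\omega(\kappa;k)\prod_ap_a^{k_a}=0\quad\text{for every }\kappa.\tag{9}$$

If $|S_1|\ge|S_2|\ge|S_3|\ge1$, only terms with $k_1\le3$, $k_2\le2$ and $k_3=1$ can occur. Permuting the colors shows that $\sum_k\omega(\kappa;k)z_1^{k_1-1}z_2^{k_2-1}$ vanishes at the six points $(p_a,p_b)$ with $a\ne b$. It has degree at most one in $z_2$ and at most two in $z_1$, so it is zero.

Next take colorings with two parts, and then those with one. The splitting rule removes every term of (9) with some $k_a\ge2$, and (9) removes the remaining term. Thus $\omega\in L$.

For generic $\pi$ we now have $\dim K(\pi)\le\dim L\le\dim K$, so $K(\pi)=K$.

**Step 3: the null systems.** Choose $j\ge0$ and $m\ge1$ with $j+m\le4$. Choose disjoint sets $X_1,\dots,X_j$ of size at least two. Label the remaining leaves by nonzero elements of $\mathbb Z_m$ with total zero; when $m=1$, no leaves may remain. Let $\beta(\rho)$ indicate that each $X_h$ is a block of $\rho$ and that the labels sum to zero on every other block. Let $K'$ be the common kernel of all these functions $\beta$.

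For the same data, let $Z$ consist of the sets that split no $X_h$ and have label sum zero. This is a null system without singletons. Sort partitions according to the blocks containing the $X_h$. This expresses $\varphi_Z$ as $\beta$ plus functions $\beta'$ whose prescribed blocks cover more leaves, or cover the same leaves with fewer blocks. By induction, the functions $\beta$ and the functions $\varphi_Z$ have the same span. It remains to prove $K=K'$.

To prove $K\subseteq K'$, take $j$ colors of probability $\varepsilon$, and $m$ further equiprobable colors identified with $\mathbb Z_m$. If $j+m<4$, subdivide a color. Put $x_i=1_h-\varepsilon$ for $i\in X_h$. For a labelled leaf, let $x_i$ be the corresponding character on $\mathbb Z_m$, and zero elsewhere. All these functions have mean zero.

A block meeting $d$ of the sets $X_h$ has mean $O(\varepsilon^d)$. So $t_\rho(x)=O(\varepsilon^{j+1})$ if $\rho$ splits some $X_h$. If $\rho$ splits none, a block containing $d\ge1$ of them has mean $O(\varepsilon^{d+1})$, unless it equals some $X_h$, when its mean is $\varepsilon+O(\varepsilon^2)$. A block of labelled leaves has limiting mean $1$ if its labels sum to zero, and $0$ otherwise. Hence $\varepsilon^{-j}t_\rho(x)\to\beta(\rho)$, which gives $K\subseteq K'$.

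**Step 4: $K'\subseteq K$.** Let $\omega\in K'$. The case $m=1$ shows that $\omega=\omega_4+\omega_5$. The case $m=4$ shows that $t(\omega)=0$ when $\pi$ is uniform. We claim that

$$\omega(\kappa;2,1,1)=0\quad\text{if }|S_1|\le5.\tag{10}$$

If $|S_1|=4$, use the function $\beta$ with prescribed blocks $S_2,S_3$ and $m=2$.

If $|S_1|=5$, we may assume $|S_2|=2$. A partition in $\omega$ having $S_3$ as a block divides $S_1\cup S_2$ into a triple and two pairs. For a triple $Y\subset S_1$, let $\beta_Y$ prescribe $S_3$ and $Y$, with $m=2$. Let $\beta^*$ prescribe $S_3$, with $m=3$ and with labels $1$ on $S_1$ and $-1$ on $S_2$. On these partitions, $\beta^*$ indicates that the triple lies in $S_1$ and that $S_2$ is not a block. So $\sum_Y\beta_Y-\beta^*$ indicates that $S_2$ is a block. This proves (10).

If $n\le9$, then (10) and the splitting rule give $\omega\in L_4\subseteq K$.

Let $n=10$. By (10) and the splitting rule, a nonzero term of (7) can arise only from part sizes $(6,2,2)$ with $k=(2,1,1)$, up to permuting and merging parts. So there are no mixed terms, and (8) holds. Moreover $F(e_a^4)$ is supported on colorings with $|S_a|\ge6$.

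For uniform $\pi$, use the nontrivial characters of $\mathbb Z_2\times\mathbb Z_2$ as a basis. Then $m_4$ has trace $3\delta$. It is not invariant, because its $1111$ and $1122$ components are both $1$. So it is an invariant tensor plus a nonzero traceless one. By (8), $F$ is constant on its $O(3)$-orbit. The traceless symmetric quartic tensors form an irreducible module, so $F$ vanishes on all of them.

The tensor $\sum_ae_a^4$ has trace $\delta$, so $W=F(\sum_ae_a^4)$ is invariant. Its components with part sizes $(4,4,2)$ are zero. Fix a pair $S_3$, and let $W_{ij}$ be the component with $S_2=\{i,j\}$ and $|S_1|=6$. Apply an infinitesimal rotation of the $e_1,e_2$ plane at a coloring with part sizes $(5,3,2)$. This gives

$$W_{ij}+W_{ik}+W_{jk}=0$$

for all triples among the eight leaves outside $S_3$. These equations make the values on disjoint pairs equal, so all the values are equal, and hence zero.

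But $W_{ij}=\omega(\kappa;2,1,1)$. Therefore $\omega_4\in L_4$ and $F=0$. By (8), $t(\omega)$ is independent of $\pi$. It vanishes for uniform $\pi$, so $\omega\in K$. ∎

### 3.2 Eleven taxa force Kimura's 3ST model

**Theorem 6.** *An irreducible reversible rate matrix on four colors has a conjugation on eleven taxa if and only if it has Kimura's 3ST form.*

**Proof.** Sufficiency is [9, Theorem 6]. Suppose that a conjugation exists.

If $R$ has more than one nonzero eigenvalue, all multiplicities are at most two. By Theorem 1, $\pi$ is uniform and the normalised eigenvector of each simple eigenvalue takes values $\pm1$. The nonconstant ones have mean zero, so up to sign they are characters of $\mathbb Z_2\times\mathbb Z_2$. By orthogonality, any remaining eigenspace is spanned by the other characters. Thus $R$ has 3ST form.

Otherwise $R$ is a multiple of an equal input matrix, and we must show that $\pi$ is uniform. Take eleven variables $u_1,u_2,u_3,v_1,v_2,v_3,y_1,\dots,y_5$, each first projected onto $V_0$. Put $u_0=v_0=1$ and $D=\det[\langle u_av_b\rangle]_{0\le a,b\le3}$.

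Let $D^{kl}$ be the sum, over ordered pairs $a\neq a'$, of the determinants obtained by replacing $u_a$ with $u_ay_k$ and $u_{a'}$ with $u_{a'}y_l$. Define

$$E=12\,D\,\langle y_1y_2y_3y_4y_5\rangle+\sum_{k<l}D^{kl}\Big\langle\prod_{j\ne k,l}y_j\Big\rangle.\tag{11}$$

Multiplying every $u_a$ by $1+zy$ multiplies $D$ by $\prod_\alpha(1+zy(\alpha))$. So when all $y_j$ equal $y$, we have $D^{kl}=2D\sum_{\alpha<\alpha'}y(\alpha)y(\alpha')$. Take $y=1_\alpha-p$, where $p=\pi_\alpha$. Then

$$D^{kl}=-6p(1-2p)D,\qquad\langle y^3\rangle=p(1-p)(1-2p),\qquad\langle y^5\rangle=(1-2p+2p^2)\langle y^3\rangle,$$

and so

$$E=12\,D\,p(1-p)(1-2p)(1-3p)(1-4p).$$

If $\pi$ is not uniform, we can choose $p<1/4$, so $E$ is not identically zero. By Lemma 1(ii), some row has $[E]\ne0$. Because of the projections, no leaf is null in this row. We derive a contradiction in two cases.

**Case 1: $[D]\ne0$.** After renumbering the $v_b$, the leaves $u_a,v_a$ form a frame and $[D]=1$. The set $Y=y_1\cdots y_5$ is null, so the first term of (11) has weight $12$. A term of the sum can contribute only if $y_ky_l$ is null.

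Fix such a pair, and write $a\to a'$ if $u_ay_kv_{a'}$ is null. This never holds with $a=a'$. For $a\neq a'$ it is equivalent to $u_{a'}y_lv_a$ being null. By Lemma 2(iii), the arrows form a partial injection. Each arrow contributes a transposition matrix to $D^{kl}$, and the other terms have weight zero. So $[D^{kl}]$ is minus the number of arrows. Also, by Lemma 2(ii),

$$\operatorname{cl}(X)\to\operatorname{cl}(Xy_k)\qquad\text{for }X\subseteq Y-y_k.\tag{12}$$

We show that the null pairs have twelve arrows in total, which gives $[E]=0$.

Two of the five sets $\emptyset,\ y_1,\ y_1y_2,\ y_1y_2y_3,\ y_1y_2y_3y_4$ have the same class. So $Y$ has a proper nonempty null subset. Since no leaf is null, we may assume that $y_1y_2y_3$ and $y_4y_5$ are null.

For $y\in Y$, the set $Y-y$ has class $b$ exactly when $yu_b$ is null. Leaves with a common partner are twins. Hence $\nu(\operatorname{cl}(y))=\operatorname{cl}(Y-y)$ defines an injection from the classes of leaves of $Y$ into $\{1,2,3\}$. By Lemma 3, a pair $yy'$ in $Y$ is null exactly when $\operatorname{cl}(y')=\nu(\operatorname{cl}(y))$.

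No pair within the null triple is null. Up to renaming, its leaves have one of three lists of classes.

- *Classes $(1,2,3)$.* Then $\nu$ is the identity, so $Y$ has classes $(1,1,1,2,3)$, say. There are three null pairs. Each complementary triple has subsets of all four classes, so by (12) each pair has four arrows.

- *Classes $(1,1,2)$.* Then $\nu(1)=3$ and $\nu(2)=2$. So $Y$ has classes $(1,1,2,2,2)$ or $(1,1,1,2,3)$. Again there are three null pairs. Each complementary triple has classes $(1,1,2)$ and contains a pair of class $\nu(1)=3$. So each null pair has four arrows.

- *Classes $(1,1,1)$.* We may take $\nu(1)=2$. Then $y_4,y_5$ have classes $(1,2)$ or $(3,3)$. In the second case, $y_1y_2y_4$ has subsets $\emptyset,y_1,y_1y_2,y_4$ of all four classes, and differs from each by a non-null set. This contradicts Lemma 3. So $Y$ has classes $(1,1,1,1,2)$, and there are four null pairs. Taking $y_k$ of class $1$, each has exactly the three arrows $0\to1\to2\to0$.

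The total is twelve in each case.

**Case 2: $[D]=0$.** Since $E$ is alternating in $u_1,u_2,u_3$ and $[E]\ne0$, no two of these leaves are twins. Some term of some $D^{kl}$ has nonzero weight, with the triple $Y$ of the other $y_j$ null.

By Lemma 2(iii), we can name the row sets of this term $X_0,\dots,X_3$ so that $X_av_b$ is null exactly when $a=b$. Then $X_1,X_2,X_3$ and the $v_b$ form a frame. In particular, no two of the $v_b$ are twins. It suffices to show that each of $u_1,u_2,u_3$ has a partner among the $v_b$. The partners are then unique and distinct, which gives $[D]\ne0$.

By Lemma 3, a leaf outside the frame has such a partner. A set of class $b$ outside the frame can replace $X_b$, and the leaves of $X_b$ then have partners too. A leaf of $Y$ and a pair in $Y$ containing it have distinct nonzero classes, say $1$ and $2$. So the only possible exception lies in $X_3$, and after renaming $X_3=u_3y_l$.

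The null set $X_0$ is not a single leaf. Hence $y_k$ is not attached to $u_0$. We may therefore assume $X_0=\emptyset$, $X_1=u_1y_k$ and $X_2=u_2$.

The partner of $u_1$ is not $v_1$, because $y_k$ is not null. It is not $v_2$, because $u_1$ and $u_2$ are not twins. So it is $v_3$. Replace $X_1$ by a subset of $Y$ of class $1$, and then replace $X_3$ by $u_1$. Now $u_3$ is outside the frame, so it too has a partner.

Both cases are impossible. So $\pi$ is uniform and $R$ is a Jukes–Cantor matrix, which has 3ST form. ∎

**Remark.** Most reversible models fail much earlier. Every reversible $R$ has a conjugation on three taxa, obtained by evaluating $f$ on triples of eigenvectors. If $c=4$ and the eigenvalues are distinct, Theorem 1 and the first part of the proof above show that four taxa already force 3ST form.

## 4 Conclusion

For stationary reversible nucleotide models, the conjugation of [9] extends beyond the 3ST family on up to ten taxa, and no further. On ten taxa or fewer, generic unequal base frequencies are compatible with an exact, tree-independent inversion formula, including under a known distribution of rates. The matrices depend on the base frequencies, and we have not studied the sampling error of the resulting estimates.

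For $c$ colors, the least number of taxa at which a conjugation forces a group-based model lies between $2c$ and $2c^3$. Its order of growth remains open. Our impossibility results concern formulae in which linear functions of the pattern probabilities are exponentials of linear functions of the spectrum. They leave open inversion formulae built from nonlinear statistics, or from ratios of linear forms that are not themselves exponentials.
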